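\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\seg}{$\mu$-EigenGame}

\title{EigenGame Unwound\\ When two trajectories are better than one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the global convergence theorem of Gemp, McWilliams, Vernade and Graepel for \seg{}, an algorithm that learns the top-$k$ eigenvectors of a covariance matrix in parallel from minibatches. After a rescaling, a block of one player's updates is close to a linear map. One quadratic form then increases along the difference of any two trajectories, and this inequality gives convergence and saddle avoidance together. The proof allows every square-summable, non-summable step size sequence and needs only finite noise variance. It uses no limiting differential equation, stable manifold theorem, or error propagation bound.
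\end{abstract}

\section{Introduction}

When a dataset is too large to hold in memory, its principal components must be learned a few samples at a time. EigenGame \citep{gemp2021} assigns each component to a player, who seeks variance while avoiding the directions held by higher-ranked players. Its successor \seg{} \citep{gemp2022} has updates that are linear in the minibatch covariance, and hence unbiased. The main theorem of that work (Theorem~1) says that the players, all updating at once, reach the top-$k$ eigenvectors with probability one.

A proof faces three obstacles. Each player responds to parents who are still moving. Each player's mean update also vanishes at the wrong eigenvectors, and nothing in the hypotheses makes the noise push the player away from them. Finally, the early steps may be so large that the update map is not invertible.

The usual approach follows one trajectory on the sphere, compares it with a differential equation, and examines the equilibria. We instead follow \emph{two} trajectories in $\R^d$, driven by the same data and the same parents. With a suitable scaling, an unsuccessful trajectory tends to the origin, whereas two trajectories that differ along the desired eigenvector never approach each other. So from some time on, each line parallel to that eigenvector contains at most one unsuccessful point.

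\textbf{Our contributions}: We give a \textbf{self-contained, elementary proof of global convergence for \seg{}}, with simultaneous stochastic updates and the tangent projection included. It consists of three short deterministic lemmas and an induction over the players. Beyond calculus and basic measure theory, we use only Kolmogorov's criterion for random series. The same proof covers sampling without replacement.

\section{Preliminaries and related work}
\label{prelims}

At step $t$ we observe a minibatch $X_t\in\R^{n'\times d}$ and set $C_t=\frac1{n'}X_t^\top X_t$. The goal is to find the top-$k$ eigenvectors of $C=\E[C_t]$ using Algorithm~\ref{alg}. We work in the probability model of \citet[Appendices C and E]{gemp2022}, which we make explicit.
\begin{itemize}
\item \emph{Data.} The $C_t$ are independent with mean $C$, and $\sup_t\E\|C_t\|^2<\infty$. The bound is their finite variance condition, and it is automatic for a finite dataset.
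\item \emph{Initialization.} The starting vectors are independent of the data and have a joint density on $(\mathcal S^{d-1})^k$. For example, they may be independent and uniform. A fixed start does not suffice (Appendix~\ref{app:example}).
\end{itemize}

\begin{algorithm}[ht]
\caption{\seg{}$^R$ \citep[Algorithm 1]{gemp2022}, in matrix form}
\label{alg}
\begin{algorithmic}[1]
\STATE Input: unit vectors $\hat v_1^0,\dots,\hat v_k^0$ and step sizes $\eta_t\ge0$.
\FOR{$t=1,2,\dots$ and, in parallel, $i=1,\dots,k$}
\STATE $P_{i,t}\leftarrow I-\sum_{j<i}\hat v_j^{t-1}(\hat v_j^{t-1})^\top$
\STATE $\Delta_i\leftarrow P_{i,t}C_t\hat v_i^{t-1}$
\STATE $w_i\leftarrow\hat v_i^{t-1}+\eta_t\big(\Delta_i-\langle\Delta_i,\hat v_i^{t-1}\rangle\hat v_i^{t-1}\big)$
\STATE $\hat v_i^t\leftarrow w_i/\|w_i\|$
\ENDFOR
\end{algorithmic}
\end{algorithm}

For $k=1$ this is the method of \citet{krasulina1969}, normalized. Almost sure convergence of the closely related Oja iteration has a long history \citep{oja1985,monnez2021}. For Algorithm~\ref{alg}, the only earlier argument we know is that of \citet{gemp2022}. It combines a sensitivity analysis for inexact parents, the utility landscape computed by \citet{gemp2021}, a martingale estimate, and the Riemannian stochastic approximation theorem of \citet[Theorem~7]{shah}. That theorem gives tracking of a differential equation over bounded time intervals, which does not by itself exclude convergence to a wrong eigenvector. \citet{gemp2023} follow a similar outline for a full-batch generalized eigenvalue solver. \citet{liao2025} analyze a different parallel deflation scheme by tracking how errors pass between workers.

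General saddle avoidance theorems offer another route. Classical ones need noise in the unstable directions \citep{pemantle1990}. Random initialization can take its place \citep{lee2016}, and \citet{musat2026} handle vanishing steps by a graph transform when all update maps share the fixed point. Closest to our approach, \citet{qiu2026} freeze the data, confine the trapped points to a Lipschitz graph by a Lyapunov--Perron construction, and apply Fubini's theorem. They assume invertible updates, and their criterion for i.i.d.\ noise asks for more than two moments and an extra step size condition. With any of these results, convergence of the iterates needs a separate proof. We also freeze the data, but invoke none of these theorems.

\textbf{Notation}: The eigenvalues of $C$ are $\lambda_1\ge\dots\ge\lambda_d>0$, with orthonormal eigenvectors $v_1,\dots,v_d$, and we put $\lambda_{d+1}=0$. The \emph{parents} of player $i$ are the players $j<i$. We write $\|\cdot\|$ for the Euclidean and operator norms. A \emph{null} set has Lebesgue measure zero, or surface measure zero if it lies in the unit sphere $\mathcal S^{d-1}$.

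\paragraph{One player's update.} For any $B\in\R^{d\times d}$, not necessarily symmetric, and $x\ne0$, define
\[
\rho_B(x)=\frac{x^\top Bx}{\|x\|^2},\qquad f_B(x)=x+Bx-\rho_B(x)x .
\]
At step $t$, player $i$ applies $f_B$ with $B=\eta_tP_{i,t}C_t$ and normalizes. Three properties are immediate.
\begin{enumerate}
\item[(a)] $f_B(cx)=cf_B(x)$ for $c>0$. We may therefore replace normalization by any positive rescaling.
\item[(b)] $f_{B-cI}=f_B$ for $c\in\R$. We may therefore shift the spectrum.
\item[(c)] $f_B(x)-x$ is the projection of $Bx$ onto $x^\perp$. Hence $f_B(x)\ne0$, and the angle between $x$ and $f_B(x)$ is at most $\|B\|$.
\end{enumerate}

\section{A nearly linear algorithm}

This section is deterministic. We first deal with large steps, then merge small steps into one nearly linear map, and finally give the argument that compares two trajectories.

\subsection{Large steps are harmless}

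We will need to pull a null set back through finitely many early steps. As in \citet{musat2026}, it is enough that each Jacobian is invertible almost everywhere. For $f_B$ this can be checked at a single point.

\begin{lemma}[Null sets]
\label{lem:null}
For every matrix $B$, the preimage under $f_B$ of a null set is null.
\end{lemma}
\begin{proof}
The Jacobian is $Df_B(x)=I+B-\rho_B(x)I-x\nabla\rho_B(x)^\top$. Being continuous and scale invariant, $\rho_B$ has a global minimizer $x_*\ne0$. Its gradient vanishes there, so for all $z\neq0$,
\[
z^\top Df_B(x_*)z=\big(1+\rho_B(z)-\rho_B(x_*)\big)\|z\|^2>0 .
\]
Thus the rational function $\det Df_B$ is not identically zero, and its zero set is null. The rest of $\R^d\setminus\{0\}$ is covered by countably many open sets on which $f_B$ has a $C^1$ inverse. These inverses map null sets to null sets.
\end{proof}

\subsection{Small steps add up}

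Krasulina's update is known to agree with Oja's linear update to first order in the step size, up to normalization \citep[see][]{balsubramani2013}. We need this agreement for differences of trajectories. Multiplying by $1+\rho_B$ cancels the first-order nonlinear term:
\[
\tilde f_B(x):=\big(1+\rho_B(x)\big)f_B(x)=x+Bx+\underbrace{\rho_B(x)Bx-\rho_B(x)^2x}_{r_B(x)} .
\]
Setting $\tilde f_B(0)=r_B(0)=0$ makes both maps continuous on $\R^d$. When $\|B\|<1$ the factor $1+\rho_B$ is positive, so $\tilde f_B(x)$ and $f_B(x)$ point in the same direction.

\begin{lemma}[Merging steps]
\label{lem:merge}
Let $F=\tilde f_{B_m}\circ\dots\circ\tilde f_{B_1}$, where $b=\sum_t\|B_t\|\le1/8$. For all $x,y\in\R^d$,
\[
\Big\|F(x)-F(y)-\Big(I+\sum_tB_t\Big)(x-y)\Big\|\le12b^2\|x-y\| .
\]
\end{lemma}
\begin{proof}
For $x\ne0$ we have $|\rho_B(x)|\le\|B\|$. Also $\|\nabla\rho_B(x)\|\le2\|B\|/\|x\|$, since this gradient is the projection of $(B+B^\top)x/\|x\|^2$ onto $x^\perp$. Hence
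\[
Dr_B(x)=\rho_B(x)\big(B-\rho_B(x)I\big)+\big(Bx-2\rho_B(x)x\big)\nabla\rho_B(x)^\top
\]
has norm at most $8\|B\|^2$, and $r_B$ is $8\|B\|^2$-Lipschitz on $\R^d$. Step $t$ therefore multiplies the difference of the two trajectories by $I+B_t+D_t$, for some matrix $D_t$ depending on $x,y$ with $\|D_t\|\le8\|B_t\|^2$. Put $s=b+8b^2\le2b$. Expanding the product and using $e^s\le1+s+s^2$ gives
\[
\Big\|\prod_t(I+B_t+D_t)-I-\sum_tB_t\Big\|
\le\prod_t\big(1+\|B_t\|+\|D_t\|\big)-1-b\le e^s-1-b\le12b^2.\qedhere
\]
\end{proof}

\subsection{Comparing two trajectories}

The next lemma is a form of the cone argument from hyperbolic dynamics \citep[Section~6.2]{katok1995}, written with an indefinite Lyapunov function on pairs of points in the manner of \citet{lewowicz1980}. In optimization, \citet{jin2017} compare two starts that differ along an escape direction to show that the stuck region is thin.

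\begin{lemma}[Two trajectories]
\label{lem:two}
Let $q$ be a quadratic form on $\R^d$ with $q(v)>0$ for some $v$, and let $c>0$. Let $F_1,F_2,\dots:\R^d\to\R^d$ be continuous maps that fix $0$ and satisfy
\begin{equation}
q\big(F_n(x)-F_n(y)\big)\ge q(x-y)+c\|x-y\|^2\qquad\text{for all }x,y.
\label{eq:key}
\end{equation}
Then for almost every $x_0$, the trajectory $x_n=F_n(x_{n-1})$ has $q(x_n)>0$ for all large $n$.
\end{lemma}
\begin{proof}
Taking $y=0$ gives $q(x_n)\ge q(x_{n-1})+c\|x_{n-1}\|^2$. So the conclusion fails only on the closed set $N=\{x_0:q(x_n)\le0\text{ for all }n\}$. For $x_0\in N$, telescoping gives $c\sum_n\|x_n\|^2\le-q(x_0)$, and thus $x_n\to0$. If $x_0,y_0\in N$, then \eqref{eq:key} yields
\[
q(x_0-y_0)\le\lim_nq(x_n-y_n)=0 .
\]
Hence each line parallel to $v$ meets $N$ at most once, and $N$ is null by Fubini's theorem.
\end{proof}

\section{Convergence to the top-$k$ eigenvectors}

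We apply Lemma~\ref{lem:two} to a form that is positive only on a narrow cone around $\pm v_i$. To obtain \eqref{eq:key}, we shift the spectrum so that zero lies in the middle of the $i$th eigengap. The direction $v_i$ then expands and its orthogonal complement contracts, and both effects increase the form.

\begin{theorem}[Global convergence]
\label{thm:main}
Let $C$ be positive definite with $\lambda_i>\lambda_{i+1}$ for $i\le k$, and let $\eta_t\ge0$ satisfy $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$. Run Algorithm~\ref{alg} with data and initialization as in Section~\ref{prelims}. With probability one, for every $i\le k$, the sequence $\hat v_i^t$ converges to $v_i$ or to $-v_i$.
\end{theorem}

\begin{proof}
The algorithm depends only on the products $\eta_tC_t$, so we may rescale to make $\E\|C_t\|^2\le1$. Then $\lambda_1\le\E\|C_t\|\le1$.

\medskip\noindent\textbf{Step 1: Freeze the data.}
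Kolmogorov's criterion states that a series of independent, centered real random variables with summable variances converges almost surely. Applied entrywise, it shows that
\[
\sum_t\eta_t(C_t-C)\qquad\text{and}\qquad\sum_t\eta_t\big(\|C_t\|-\E\|C_t\|\big)
\]
converge almost surely. Fix data for which both do. Given $h>0$, cut time into the consecutive finite windows
\[
W_n=\{t\ge1:(n-1)h\le\eta_1+\dots+\eta_t<nh\},\qquad n\ge1.
\]
Since $\eta_t\to0$, we have $\sum_{t\in W_n}\eta_t\to h$. The sum of a convergent series over $W_n$ tends to zero, so for every $h>0$,
\begin{equation}
\sum_{t\in W_n}\eta_tC_t\to hC,\qquad\limsup_n\sum_{t\in W_n}\eta_t\|C_t\|\le h .
\label{eq:avg}
\end{equation}

\medskip\noindent\textbf{Step 2: Freeze the parents.}
Fix $i\le k$ and starting vectors for which $\hat v_j^t\to\pm v_j$ for all $j<i$. This is no condition when $i=1$. We will show that $\hat v_i^t\to\pm v_i$ for almost every $\hat v_i^0$. The theorem then follows by induction on $i$ and Fubini's theorem, applied over the starting vectors and then over the data. The events involved are measurable because each iterate is continuous in the starts and the data.

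Parents ignore their children, so the matrices $P_{i,t}$ do not depend on $\hat v_i^0$. They converge to the orthogonal projection $P=I-\sum_{j<i}v_jv_j^\top$. Set
\[
\theta=\frac{\lambda_i+\lambda_{i+1}}2,\qquad
\gamma=\frac{\lambda_i-\lambda_{i+1}}2,\qquad
B_t=\eta_t(P_{i,t}C_t-\theta I),\qquad A=PC-\theta I ,
\]
so that $0<\gamma\le\theta<1$. By (b), player $i$ applies $f_{B_t}$ at step $t$. The matrix $A=\sum_{j\ge i}\lambda_jv_jv_j^\top-\theta I$ is symmetric with $Av_i=\gamma v_i$, and its other eigenvalues lie in $[-1,-\gamma]$.

Fix $\eps\in(0,1]$ and use windows of length $h=\eps\gamma/100$. By \eqref{eq:avg},
\[
\sum_{t\in W_n}\eta_t\|(P_{i,t}-P)C_t\|\le\max_{t\in W_n}\|P_{i,t}-P\|\sum_{t\in W_n}\eta_t\|C_t\|\to0 .
\]
Hence $\sum_{t\in W_n}B_t\to hA$ and $\limsup_n\sum_{t\in W_n}\|B_t\|\le(1+\theta)h<2h$. Choose $n_0$ such that
\begin{equation}
\Big\|\sum_{t\in W_n}B_t-hA\Big\|\le h^2,\qquad\sum_{t\in W_n}\|B_t\|\le2h\qquad\text{for all }n\ge n_0 .
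\label{eq:window}
\end{equation}

\medskip\noindent\textbf{Step 3: Verify the inequality.}
For $n\ge n_0$, let $F_n$ be the composition, in time order, of the maps $\tilde f_{B_t}$ with $t\in W_n$. Write $z^\perp$ for the component of $z$ orthogonal to $v_i$, and define
\[
q(z)=\eps\langle z,v_i\rangle^2-\|z^\perp\|^2=z^\top Qz ,
\]
where $Q$ is symmetric and $\|Q\|\le1$. The spectrum of $A$ gives
\[
z^\top QAz=\eps\gamma\langle z,v_i\rangle^2-\langle z^\perp,Az^\perp\rangle\ge\eps\gamma\|z\|^2=100h\|z\|^2 .
\]
Take any $x,y$ and put $z=x-y$. By Lemma~\ref{lem:merge} and \eqref{eq:window},
\[
F_n(x)-F_n(y)=z+hAz+e,\qquad\|e\|\le49h^2\|z\| .
\]
In particular $\|hAz+e\|\le2h\|z\|$. Therefore
\begin{align*}
q\big(F_n(x)-F_n(y)\big)-q(z)&=2h\,z^\top QAz+2z^\top Qe+q(hAz+e)\\
&\ge(200-98-4)\,h^2\|z\|^2 ,
\end{align*}
which is \eqref{eq:key} with $c=98h^2$.

\medskip\noindent\textbf{Step 4: Return to the sphere.}
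Starting from $x\ne0$, apply $f_{B_t}$ at the finitely many steps before $W_{n_0}$ and $\tilde f_{B_t}$ at all later steps. By (a) and \eqref{eq:window}, this produces positive multiples of the iterates $\hat v_i^t$ started from $x/\|x\|$. Apply Lemma~\ref{lem:two} to $(F_n)_{n\ge n_0}$, and pull its exceptional set back through the early steps with Lemma~\ref{lem:null}. For almost every $x$, and so by polar coordinates for almost every $\hat v_i^0$, we find that $q(\hat v_i^t)>0$ at the end of every sufficiently late window.

At those times, the angle between $\hat v_i^t$ and the line $\R v_i$ has tangent less than $\sqrt\eps$. Within a window, the iterate turns by at most $2h$, by (c) and \eqref{eq:window}. Thus
\[
\limsup_t\angle(\hat v_i^t,\R v_i)\le\sqrt\eps+2h\le2\sqrt\eps .
\]
Taking $\eps=1,\frac12,\frac13,\dots$ discards countably many null sets and shows that the angle tends to zero. Late steps turn by at most $2h<1$, so they cannot jump between small neighborhoods of $v_i$ and $-v_i$. Hence $\hat v_i^t$ converges to one of the two.
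\end{proof}

\section{Discussion}

\subsection{Where the work went}

Convergence and saddle avoidance are usually proved separately. Here the set $\{q\le0\}$ contains all the wrong eigenvectors together with every other direction that is not close to $\pm v_i$. Almost every trajectory leaves this set for good, so there are no equilibria to classify. We also need only that the trapped set meets certain lines \emph{at most} once. Constructing a stable manifold, which is the role of the fixed point arguments in the general theory, is unnecessary.

The parents enter only through the limit $P_{i,t}\to P$. No rate is required, and this replaces the sensitivity analysis. Freezing them does not invalidate any probabilistic estimate, because \eqref{eq:avg} concerns the data alone.

\subsection{Beyond independent minibatches}

Averaging over windows of fixed total step size is standard in stochastic approximation \citep{kushner1978}. After Step~1, our proof uses only $\eta_t\to0$, $\sum_t\eta_t=\infty$ and \eqref{eq:avg}. It therefore gives convergence from almost every start for any fixed data stream with these properties.

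For example, split a finite dataset into minibatches of a fixed size, in an arbitrary way in each epoch, and let $\eta_t$ decrease to zero with $\sum_t\eta_t=\infty$. The partial sums of $C_t-C$ are bounded, so $\sum_t\eta_t(C_t-C)$ converges by Dirichlet's test. After rescaling, $\|C_t\|\le1$, and \eqref{eq:avg} follows. Thus \seg{} also converges under sampling without replacement, even when the steps are not square-summable.

\section{Conclusion}

We proved global convergence of \seg{} from one inequality on pairs of trajectories. The inequality comes from two invariances of the update: rescaling makes it nearly linear, and shifting the spectrum leaves one expanding direction. The hierarchy of the game lets the argument be repeated for each player. Like the original theorem, the result is asymptotic and gives no finite-sample rate.

\appendix

\section{Why the Initialization Must Be Random}
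\label{app:example}

The argument of \citet{gemp2022} uses the random start to discard the null set on which some $\langle\hat v_i^0,v_i\rangle$ vanishes. Discarding that set is not enough, even for one player.

Take $d=2$, $k=1$ and $\eta_t=1/t$. Draw single samples uniformly from $\{(2,0),(0,\sqrt2)\}$, so that $C=\operatorname{diag}(2,1)$. Start at $\hat v_1^0=(1,1)/\sqrt2$, which is $45^\circ$ from $v_1$. With probability $1/2$ we have $C_1=\operatorname{diag}(0,2)$. In that case $\rho_{C_1}(\hat v_1^0)=1$ and $f_{C_1}(\hat v_1^0)=(0,\sqrt2)$, so $\hat v_1^1=v_2$. This is an eigenvector of every $C_t$, and the player never moves again.

The exceptional starts thus depend on the data. The proof of Theorem~\ref{thm:main} shows that, for almost every data stream, they still form a null set.

\end{document}
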